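# Budget Allocation with Multiple Advertisers: Anchored Equilibria Beat the Factor Two

Claude

*Autonomous unpublished manuscript*

## Abstract

In the budget allocation game of Maehara, Yabe and Kawarabayashi, $n$ advertisers buy media channels and compete for customers. Every Nash equilibrium is 2-optimal, and the constant 2 is tight even for the best equilibrium. Since best responses are NP-hard, advertisers can only be expected to reach $(1-1/e)$-approximate equilibria, for which the known ratio is about 2.58.

We show that the slack in an approximate equilibrium can be turned into social utility. First, for every $n$ and $\eta\in(0,1]$, some pure $\eta$-approximate Nash equilibrium has ratio at most $1+\eta(1-1/n)$, and this bound is tight. Second, for unit allocation costs, we give a polynomial time learning rule that reaches a $(1-1/e)$-approximate coarse correlated equilibrium with ratio $1.585$. Even without incentive constraints, a ratio below $e/(e-1)\approx1.582$ is NP-hard. Both results are obtained by anchoring the advertisers to a reference plan.

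## 1. Introduction

### 1.1. Background

Alon et al. (2012) modeled an advertising market by a bipartite graph of channels and customers. Maehara et al. (2015) extended the model to a game among $n$ advertisers. They proved that the game has a potential, that its price of anarchy is at most 2, and that its price of stability is at most $\min\{H_n,2\}$, where $H_n$ is the harmonic number. Sessa et al. (2019) refined the constant 2 to $1+c$, where $c\in[0,1]$ is the curvature of the social utility.

An advertiser cannot compute a best response efficiently. The best possible approximation factor is
$$\gamma=1-1/e .$$
Maehara et al. therefore considered configurations in which each advertiser obtains an $\eta$ fraction of his best response value, and proved that these are $(1+1/\eta)$-optimal. For $\eta=\gamma$ this ratio is about 2.582.

### 1.2. Motivation

An analyst who proposes a plan needs it to be both acceptable to the advertisers and efficient. The known bounds treat approximation only as a loss. However, an advertiser who is content with an $\eta$ fraction accepts more plans than an exact optimizer does. We ask how much the analyst can gain from this freedom, and how much of the gain is available in polynomial time.

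### 1.3. Contribution

We prove the following structural results.

- We construct an *anchored potential* from an arbitrary reference configuration. Its local maxima are pure $\eta$-approximate equilibria, and they lose a factor of at most $1+\eta(1-1/n)$ against the reference (Sections 4 and 5).
- We deduce that the approximate price of stability is **exactly $1+\eta(1-1/n)$**, for all $n$ and $\eta$. At $\eta=\gamma$ this is below $1.633$. We also sharpen the known bounds on the price of anarchy (Section 5).
- The construction extends to arbitrary monotone submodular social utilities and to weighted random orderings (Section 7).

On the computational side we obtain the following (Section 6).

- Any given plan can be stabilized efficiently. For unit costs, a pure $\gamma$-approximate equilibrium with ratio 2 can be found efficiently.
- For unit or small costs, a polynomial time learning rule gives each advertiser essentially a $\gamma$ fraction of his best fixed strategy against arbitrary opponents. If all advertisers use it, the ratio is essentially **1.585**, within $0.2\%$ of the hardness threshold.

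The table lists the ratios, without arbitrarily small additive errors.

| Outcome | Maehara et al. | This paper | Lower bound |
|---|---|---|---|
| Best pure $\eta$-equilibrium | $\min\{H_n,2\}$ | $1+\eta(1-1/n)$ | matching |
| Computed pure $\gamma$-equilibrium, unit costs | 2.582 | 2 | 1.632 |
| Computed coarse correlated $\gamma$-equilibrium, unit costs | 2.582 | 1.585 | 1.581 (NP-hardness) |

Proofs that do not appear in the body are in Appendix A.

## 2. Notation

### 2.1. Game theory

Player $i\in[n]$ has a finite strategy set $\mathcal X_i$ and a utility $f_i$ on the set of configurations $\mathcal X=\prod_i\mathcal X_i$. The social utility is $F=\sum_if_i$, and $\mathrm{OPT}=\max F$.

A random configuration $X$ is an *$(\eta,\epsilon)$-coarse correlated equilibrium* (CCE) if
$$\mathbb E f_i(X)\ge\eta\,\mathbb Ef_i(x_i',X_{-i})-\epsilon\qquad(i\in[n],\ x_i'\in\mathcal X_i).$$
If $X$ is deterministic, it is a *pure $(\eta,\epsilon)$-equilibrium*. We omit $\epsilon$ when it is zero. We write $\mathrm{PoA}_\eta$ and $\mathrm{PoS}_\eta$ for the ratio $\mathrm{OPT}/F(x)$ at the worst and the best pure $\eta$-equilibrium, respectively.

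Specializing the definition of Roughgarden (2015), we call a game *$\lambda$-smooth* if
$$\sum_if_i(z_i,x_{-i})\ge F(z)-\lambda F(x)\qquad(x,z\in\mathcal X).\tag{1}$$

### 2.2. Submodular functions

For a set function $W$, let $W(v\mid Y)=W(Y\cup\{v\})-W(Y)$. The function is *monotone submodular* if $W(v\mid Y)$ is nonnegative and nonincreasing in $Y$.

A function $g$ on $\mathbb Z_{\ge0}^S$ is *monotone DR-submodular* if every difference $g(x+e_s)-g(x)$ is nonnegative and nonincreasing in $x$. This class is closed under sums and under composition with concave nondecreasing functions.

## 3. Budget allocation game

Let $S$ be the set of channels and $T$ the set of customers. Player $i$ has probabilities $p_i(s,t)\in[0,1]$, and nonnegative integer costs $w_i(s)$, capacities $c_i(s)$ and budget $B_i$. His strategy set is
$$\mathcal X_i=\Big\{x_i\in\mathbb Z^S:\ 0\le x_i\le c_i,\ \sum_sw_i(s)x_i(s)\le B_i\Big\}.$$
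His attempt to activate customer $t$ succeeds with probability
$$P_i(x_i,t)=1-\prod_s(1-p_i(s,t))^{x_i(s)}.$$
The players approach each customer in uniformly random order, and the first successful player wins the customer. The utility $f_i$ is the expected number of customers won.

We generate the order from independent uniform arrival times in $[0,1]$. For $a\in[0,1]^n$, put
$$\omega_i(a)=\int_0^1\prod_{j\ne i}(1-ua_j)\,du,\qquad A(a)=1-\prod_j(1-a_j)=\sum_ia_i\omega_i(a).\tag{2}$$
With $P(x,t)=(P_j(x_j,t))_{j\in[n]}$, we have
$$f_i(x)=\sum_tP_i(x_i,t)\,\omega_i(P(x,t)),\qquad F(x)=\sum_tA(P(x,t)).$$

The function $f_i$ is monotone DR-submodular in $x_i$. Nonnegative functions of this kind can be maximized over $\mathcal X_i$ within factor $\gamma$, in time polynomial in the input size and $B=\max_iB_i$ (Soma et al., 2014).

We need to evaluate two strategies of one player jointly. Let $U_{i,t}$ be independent and uniform on $(0,1]$, and say that strategy $x_i$ of player $i$ *covers* $t$ if $U_{i,t}\le P_i(x_i,t)$. For a set $Y$ of strategies, each labeled by its player, let $W(Y)$ be the expected number of customers covered by some member of $Y$. Then $W$ is monotone submodular, and the strategy $0$ contributes nothing.

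Write $x_I=\{x_j:j\in I\}$, and let $R_u\subseteq[n]$ contain each player independently with probability $u$. Then
$$F(x)=W(x_{[n]}),\qquad f_i(x)=\int_0^1\mathbb E\,W(x_i\mid x_{R_u\setminus i})\,du.\tag{3}$$
Thus $f_i$ is a Shapley value, in the integral form of Owen (1972). The potential of Maehara et al. is
$$\Phi(x)=\int_0^1\mathbb E\,W(x_{R_u})\,\frac{du}u .$$
It satisfies $\Phi(x)-\Phi(0,x_{-i})=f_i(x)$ and $0\le\Phi\le|T|H_n$.

## 4. Existence of anchored equilibria

Fix a configuration $z$, the *anchor*, and write $z_{<i}=\{z_1,\dots,z_{i-1}\}$. We define the *deficit* of $x$ by
$$D(x)=\sum_iD_i(x),\qquad D_i(x)=\int_0^1\mathbb E\,W\big(z_i\mid x_{R_u\cup i}\cup z_{<i}\big)\,du.\tag{4}$$
To interpret it, let the *owner* of a customer be the smallest $i$ such that $z_i$ covers the customer. Then $D_i(x)$ is what player $i$ would gain from the customers he owns by adding $z_i$ to $x_i$. It vanishes when $x_i=z_i$.

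The deficit has two properties. The first is that no player reduces it by more than he earns.

**Proposition 1.** *The function $h_k(x)=D(0,x_{-k})-D(x)$ satisfies $0\le h_k(x)\le f_k(x)$.*

The second is that, whenever $x$ is socially worse than $z$, some player can reduce the deficit by returning to the anchor.

**Proposition 2.** *For every configuration $x$,*
$$\sum_k\big[D(x)-D(z_k,x_{-k})\big]\ge F(z)-F(x).$$

For $\eta\in(0,1]$, the *anchored potential* is
$$\Psi=\eta\,\Phi-(1-\eta)D .$$
We call $x$ an *anchored equilibrium* if no unilateral deviation increases $\Psi$. One always exists, since $\mathcal X$ is finite.

**Theorem 3.** *Every anchored equilibrium $x$ is a pure $\eta$-equilibrium. If the game is $\lambda$-smooth, then $F(z)\le(1+\eta\lambda)F(x)$.*

*Proof.* Let $g_k(x)=\Psi(x)-\Psi(0,x_{-k})=\eta f_k(x)+(1-\eta)h_k(x)$. Proposition 1 gives $\eta f_k\le g_k\le f_k$. Hence, for every $x_k'$,
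$$f_k(x)\ge g_k(x)\ge g_k(x_k',x_{-k})\ge\eta f_k(x_k',x_{-k}).$$
By (1) and Proposition 2, every configuration $x$ satisfies
$$\begin{aligned}\sum_k\big[\Psi(z_k,x_{-k})-\Psi(x)\big]&\ge\eta\big[F(z)-(1+\lambda)F(x)\big]+(1-\eta)\big[F(z)-F(x)\big]\\&=F(z)-(1+\eta\lambda)F(x).\end{aligned}\tag{5}$$
At an anchored equilibrium the left side is nonpositive. □

## 5. Quality of approximate Nash equilibria

In this section $n\ge2$. For $n=1$ the worst-case formulas below are trivial.

**Price of Anarchy.** Let $\alpha=\max_{x\in\mathcal X,\,t\in T}A(P(x,t))$ be the largest probability with which any customer can be activated, and put
$$\lambda_n(\alpha)=1-\int_0^1\Big(1-u+u(1-\alpha)^{1/(n-1)}\Big)^{n-1}du .$$
Let $c$ be any constant such that
$$\sum_i\big[F(z_i,x_{-i})-F(0,x_{-i})\big]\ge F(z)-cF(x)\qquad(x,z\in\mathcal X).\tag{6}$$
Sessa et al. (2019, proof of Theorem 1) show that the curvature of $F$ is such a constant.

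**Proposition 4.** *The budget allocation game is $\lambda$-smooth for $\lambda=\min\{\lambda_n(\alpha),\,(1-1/n)c\}$. Moreover, $\lambda_n(\alpha)\le(1-1/n)\alpha$, and for $0<\alpha<1$,*
$$\lambda_n(\alpha)\le1+\frac{\alpha}{\ln(1-\alpha)}=\frac\alpha2+O(\alpha^2).$$

Summing the equilibrium conditions in (1) gives the following.

**Corollary 5.** *With this $\lambda$, every $\eta$-CCE satisfies $\mathrm{OPT}\le(1/\eta+\lambda)\,\mathbb EF(X)$. In particular, $\mathrm{PoA}_\eta\le1/\eta+1-1/n$.*

**Price of Stability.** Theorem 3 with an optimal anchor improves the bound $1/\eta+\lambda$ by the factor $\eta$.

**Theorem 6.** *Every budget allocation game satisfies*
$$\mathrm{PoS}_\eta\le1+\eta\lambda\le1+\eta\Big(1-\frac1n\Big).$$
*For every $n$ and $\eta\in(0,1]$, the last expression is the supremum of $\mathrm{PoS}_\eta$ over $n$-player games.*

The lower bound is obtained by rescaling Example 8 of Maehara et al.

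**Example 7.** All budgets, costs and capacities are one. Channel 0 reaches a single common customer with probability one, for every player. For $i\ge2$, channel $i$ is useful only to player $i$, and gives him private customers whose expected number is $\eta/n-\epsilon$.

Channel 0 always yields at least $1/n$, and any other strategy yields less than $\eta/n$. So the only pure $\eta$-equilibrium has everyone on channel 0, with $F=1$. On the other hand, $\mathrm{OPT}=1+(n-1)(\eta/n-\epsilon)$. Letting $\epsilon\to0$ completes the proof of Theorem 6.

The worst-case bound in Corollary 5 is tight as well. Raise the private values to $1/(\eta n)$. Give player 1 a channel that reaches the common customer surely, together with private customers of value $(1/\eta-1)/n$. Everyone on channel 0 is still an $\eta$-equilibrium, and $\mathrm{OPT}=1/\eta+1-1/n$.

## 6. Computing approximate equilibria

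### 6.1. Pure equilibria

Theorem 6 uses an optimal anchor, which is NP-hard to find. Stabilizing a given anchor is tractable.

**Proposition 8.** *Given any $z\in\mathcal X$, we can find a pure $(\gamma\eta,\epsilon)$-equilibrium $x$ with $F(z)\le(1+\eta\lambda)F(x)+n\epsilon$, in time polynomial in the input size, $B$ and $1/\epsilon$.*

For unit costs, we can keep the full factor $\gamma$ and reduce the ratio 2.582 to 2. It suffices to add the exchange steps of Fisher et al. (1978) to approximate best response dynamics.

**Proposition 9.** *If all costs are one, we can find a pure $(\gamma,\epsilon)$-equilibrium $x$ with $\mathrm{OPT}\le2F(x)+n\epsilon$, in time polynomial in the input size, $B$ and $1/\epsilon$.*

### 6.2. Anchored learning

By Example 7, pure $\gamma$-equilibria cannot guarantee a ratio below $1+\gamma\approx1.632$. We now pass this barrier by letting the allocations vary over time.

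For $\delta\in[0,1)$, we say that the costs are *$\delta$-small* if each player $i$ either has unit costs or has $w_i(s)\le\delta B_i$ for all $s$. Games with unit costs have $\delta=0$. Put
$$c_0=e-1-\frac e{324},\qquad\rho=1+\frac1{c_0}<1.585 .$$

**Theorem 10.** *Suppose the costs are $\delta$-small. In time polynomial in the input size and $1/\epsilon$, we can sample from a $((1-\delta)\gamma,\epsilon)$-CCE $X$ such that*
$$(1-\delta)\,\mathrm{OPT}\le\rho\,\mathbb EF(X)+\epsilon .$$

With one player, unit costs and probabilities in $\{0,1\}$, the game is the maximum coverage problem. Hence, unless $\mathrm{NP}=\mathrm{RP}$, the factor $\gamma$ cannot be increased and $\rho$ cannot be reduced below $1/\gamma=1.5819\ldots$ (Feige, 1998).

We now describe the algorithm. Let $B_i'=B_i$ if player $i$ has unit costs, and $B_i'=(1-\delta)B_i$ otherwise. Let $V_i$ be the set of $v\in[0,1]^T$ for which some $\xi\in\mathbb R^S$ satisfies
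$$0\le\xi\le c_i,\qquad\sum_sw_i(s)\xi(s)\le B_i',\qquad v(t)\le\sum_sp_i(s,t)\xi(s)\quad(t\in T).$$
This is a down-closed polytope. We use the following standard form of pipage rounding (Ageev & Sviridenko, 2004).

**Proposition 11.** *(a) If $x_i\in\mathcal X_i$, then $(1-\delta)P_i(x_i,\cdot)\in V_i$. (b) Given $v\in V_i$, we can sample $X_i\in\mathcal X_i$ in polynomial time so that $\mathbb E[1-P_i(X_i,t)]\le e^{-v(t)}$ for all $t$.*

The anchor is now an optimal solution $(o_1,\dots,o_n)$ of the linear program
$$\mathrm{LP}=\max\Big\{\sum_{i,t}o_i(t):\ o_i\in V_i\ (i\in[n]),\ \sum_io_i(t)\le1\ (t\in T)\Big\}.$$
For any $z\in\mathcal X$, the point $o_i(t)=(1-\delta)P_i(z_i,t)\,\omega_i(P(z,t))$ is feasible. Thus $\mathrm{LP}\ge(1-\delta)\mathrm{OPT}$.

Player $i$ spends a fraction $y$ of his budget on $o_i$ and the rest on a plan $v$ of his own. He learns $y$ and $v$ jointly, by gradient descent on the polytope
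$$K_i=\{(\theta,\theta v):\theta\in[0,1],\ v\in V_i\}.$$
For $y,o\in[0,1]$, let $\chi(y,o)=(e^{yo}-1)/(e^y-1)$, with $\chi(0,o)=o$. Note that $0\le\chi\le1$.

**Algorithm 1** (anchored learning for player $i$). Start at $(0,0)\in K_i$. In each of $N$ rounds, do the following.

1. Write the current point as $(\theta,\theta v)$ with $v\in V_i$. Define $y\in[0,1]$ by $e^{-y}=1/e+\gamma\theta$.
2. Play $X_i$, sampled by Proposition 11 from $y\,o_i+(1-y)v$ with fresh private randomness.
3. Observe $\omega(t)=\omega_i(P(X,t))$ for $t\in T$, and compute
$$C_i=\sum_t\omega(t)\,\big(1-P_i(X_i,t)\big)\,\chi(y,o_i(t)).$$
4. Take a projected gradient descent step on $K_i$, with step size $(|T|N)^{-1/2}$, for the affine function
$$L(\theta',v')=\theta'f_i(X)-\gamma\sum_t\omega(t)v'(t)+(1-\theta')\Big(\frac{f_i(X)}e-\gamma C_i\Big).$$

Projections, logarithms and exponentials can be computed to any required precision in polynomial time, and we suppress these errors.

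The quantity $C_i$ plays the role of the deficit $D_i$. The algorithm bounds both this deficit and the player's regret. Below, $\nu$ is a uniformly random round, superscripts indicate rounds, and $r_N=2|T|^{3/2}/\sqrt N$.

**Proposition 12.** *Suppose player $i$ uses Algorithm 1, and the other players choose their strategies arbitrarily on the basis of previous rounds. Then*
$$\mathbb Ef_i(X^\nu)\ge(1-\delta)\gamma\,\mathbb Ef_i(x_i',X^\nu_{-i})-r_N\qquad(x_i'\in\mathcal X_i),\tag{7}$$
$$\mathbb Ef_i(X^\nu)\ge(e-1)\,\mathbb EC_i^\nu-e\,r_N.\tag{8}$$

The deficits in turn account for the loss against the linear program, even when the players use different fractions $y_i$.

**Proposition 13.** *Let $o,y,a\in[0,1]^n$ satisfy $\sum_io_i\le1$ and $1-a_i\le e^{-y_io_i}$ for all $i$. Then*
$$(e-1)\sum_i\omega_i(a)(1-a_i)\chi(y_i,o_i)\ge c_0\Big(\sum_io_i-A(a)\Big).$$

*Proof of Theorem 10.* Let all players use Algorithm 1 with $N=\lceil16n^2|T|^3/\epsilon^2\rceil$, and output $X^\nu$. Then $r_N\le\epsilon/(2n)$, and (7) is the equilibrium condition.

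Fix a round and condition on the earlier rounds. The fractions $y_i$ are then fixed, and the strategies $X_i$ are independent. Both $A(a)$ and $\omega_i(a)(1-a_i)$ are multilinear in $a$. So for each customer $t$, their conditional expectations are their values at $a_i=\mathbb EP_i(X_i,t)$.

Proposition 11 gives $1-a_i\le e^{-y_io_i(t)}$, so Proposition 13 applies. Summing over customers and averaging over rounds gives
$$(e-1)\sum_i\mathbb EC_i^\nu\ge c_0\big(\mathrm{LP}-\mathbb EF(X^\nu)\big).$$
By (8), the left side is at most $\mathbb EF(X^\nu)+ne\,r_N$. Since $e/c_0<2$, we obtain $\mathrm{LP}\le\rho\,\mathbb EF(X^\nu)+\epsilon$. □

## 7. Extension of the model

The proofs for Section 4 use only (3) and the monotone submodularity of $W$. They also tolerate some nonuniform orderings, a direction raised by Maehara et al.

Let $W$ be any monotone submodular function on labeled strategies, with $W(\emptyset)=0$. Give player $i$ a weight $\mu_i>0$ and an independent arrival time with distribution function $u^{\mu_i}$ on $[0,1]$. Let $f_i$ be his expected marginal contribution to $W$ on arrival, which is a weighted Shapley value. Let $\pi$ be the smallest probability with which a player arrives first.

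**Proposition 14.** *In this game, pure $\eta$-equilibria exist and $\mathrm{PoS}_\eta\le1+\eta(1-\pi)$ for every $\eta\in(0,1]$.*

In particular, the tight bound $1+\eta(1-1/n)$ holds for all finite games with Shapley utilities and monotone submodular social utility.

## 8. Related work

The factor 2 originates with Vetta (2002). Avigdor-Elgrabli et al. (2015) extended the bound of Maehara et al. to lattice submodular functions without component-wise concavity, and Sessa et al. (2019) introduced the curvature bound. The value $2-1/n$ for *exact* equilibria is known in covering games (Gairing, 2009), and we do not claim it as new. The curvature part of Proposition 4 uses the fact that each player arrives first with probability $1/n$. The resulting inequality appears in Ben-Porat and Tennenholtz (2017) for facility location games.

Modified potentials have been used to bound the approximate price of stability of congestion games (Christodoulou et al., 2011; Caragiannis & Fanelli, 2019). The work closest to Theorem 6 concerns utility design in covering games, where each of $j$ players on a resource receives a share $g(j)$.

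- Gairing's optimal rule has price of anarchy $e/(e-1)$ and satisfies $1/(e-1)\le jg(j)\le1$. For covering games, this gives the bound $1+\eta$ at $\eta=1/(e-1)$, and mixing the rule with equal shares gives it for larger $\eta$.
- Ramaswamy et al. (2017) determined the price of stability of every nonincreasing rule when each player selects a single resource. Taking $g(1)=1$ and $g(j)=\eta/j$ for $j\ge2$ yields Theorem 6 in that special case.

These rules treat the players anonymously. Our potential depends on the anchor, which lets it handle every $\eta$, arbitrary strategies and arbitrary submodular functions.

Streeter and Golovin (2008) showed that a single player can achieve vanishing $\gamma$-regret in submodular maximization. For such learners, smoothness guarantees only a ratio of about $1+1/\gamma$. Anagnostides and Sandholm (2023) improve on smoothness bounds for exact no-regret dynamics under a genericity condition. Guiding players by a proposed plan was studied by Balcan et al. (2013). Algorithm 1 follows the reduction from Blackwell approachability to online linear optimization of Abernethy et al. (2011). Its new ingredients are the constraint (8), the fact that (8) is compatible with the optimal factor $\gamma$ in (7), and Proposition 13.

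The potentials for Shapley and weighted Shapley values are due to Hart and Mas-Colell (1989). Gopalakrishnan et al. (2014) study their role in the existence of pure equilibria.

## 9. Conclusion

We determined the approximate price of stability of the budget allocation game for every number of players and every approximation factor. For unit costs, we also showed that the best efficiently attainable individual guarantee is compatible with almost the best efficiently attainable social utility.

Three questions remain. First, the ratio 1.585 concerns coarse correlated equilibria. For efficiently computable pure $\gamma$-equilibria with unit costs, we only know that the answer lies between $2-1/e$ and 2. Second, Proposition 9 and Theorem 10 do not cover arbitrary costs. Third, we do not know whether the gap between 1.582 and 1.585 can be closed.

## A. Proofs omitted in the body

**Proof of Proposition 1.** For $I\subseteq[n]\setminus k$ and $i\in[n]$, let
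$$\begin{aligned}\Delta_i(I)&=W(z_i\mid x_I\cup z_{<i})-W(z_i\mid x_{I\cup k}\cup z_{<i})\\&=W(x_k\mid x_I\cup z_{<i})-W(x_k\mid x_I\cup z_{<i+1}).\end{aligned}$$
Expanding the marginals shows that the two expressions agree. By submodularity, $\Delta_i(I)\ge0$. The second expression telescopes, so
$$\sum_i\Delta_i(I)\le W(x_k\mid x_I).\tag{9}$$

Let $R'=R_u\setminus k$. By (4),
$$D_k(0,x_{-k})-D_k(x)=\int_0^1\mathbb E\Delta_k(R')\,du.$$
For $i\ne k$, player $k$ matters only when $k\in R_u$. This event has probability $u$, as does the event $i\in R'$. Therefore
$$D_i(0,x_{-k})-D_i(x)=\int_0^1u\,\mathbb E\Delta_i(R'\cup i)\,du=\int_0^1\mathbb E\big[\mathbf 1_{i\in R'}\,\Delta_i(R')\big]du .$$
Summing over $i$ gives
$$h_k(x)=\int_0^1\mathbb E\sum_{i\in R'\cup k}\Delta_i(R')\,du.\tag{10}$$
This is nonnegative, and it is at most $f_k(x)$ by (9) and (3). □

**Proof of Proposition 2.** We have $D_k(z_k,x_{-k})=0$. For $i\ne k$, submodularity gives $D_i(z_k,x_{-k})\le D_i(0,x_{-k})$. Hence
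$$\sum_k\big[D(x)-D(z_k,x_{-k})\big]\ge\sum_i\Big(D_i(x)+\sum_{k\ne i}\big[D_i(x)-D_i(0,x_{-k})\big]\Big).\tag{11}$$
Put $d_i(I)=W(z_i\mid x_{I\cup i}\cup z_{<i})$ and $m_i(u)=\mathbb E\,d_i(R_u)$. Differentiating this polynomial gives
$$m_i'(u)=\sum_{k\ne i}\mathbb E\big[d_i(R_u\cup k)-d_i(R_u\setminus k)\big].$$
On the other hand, for $k\ne i$,
$$D_i(x)-D_i(0,x_{-k})=\int_0^1u\,\mathbb E\big[d_i(R_u\cup k)-d_i(R_u\setminus k)\big]du .$$
So the $i$-th term on the right of (11) equals
$$\int_0^1\big(m_i(u)+um_i'(u)\big)du=m_i(1)=W(z_i\mid x_{[n]}\cup z_{<i}).$$
These terms sum to $W(x_{[n]}\cup z_{[n]})-W(x_{[n]})\ge F(z)-F(x)$. □

**Proof of Proposition 4.** We may assume $\alpha>0$. Let $m=n-1$ and
$$\sigma(q)=\int_0^1\big(1-u+u(1-q)^{1/m}\big)^mdu=1-\lambda_n(q).$$
This is a nonnegative combination of the functions $(1-q)^{j/m}$ with $0\le j\le m$, so it is concave and nonincreasing. Since $\sigma(0)=1$ and $\sigma(1)=1/n$, we get $\lambda_n(\alpha)\le(1-1/n)\alpha$. The weighted AM–GM inequality gives
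$$\sigma(\alpha)\ge\int_0^1(1-\alpha)^udu=-\frac{\alpha}{\ln(1-\alpha)},$$
which is the other estimate on $\lambda_n(\alpha)$.

Fix $t$, and let $a=P(x,t)$ and $b=P(z,t)$. By Hölder's inequality,
$$\prod_{j\ne i}\big(1-u+u(1-a_j)\big)\ge\Big(1-u+u\prod_{j\ne i}(1-a_j)^{1/m}\Big)^m,$$
so $\omega_i(a)\ge\sigma(A(a))$. Using $\sum_ib_i\ge A(b)$, the concavity of $\sigma$, and $A(a),A(b)\le\alpha$, we obtain
$$\sum_ib_i\omega_i(a)\ge A(b)\Big(1-\lambda_n(\alpha)\frac{A(a)}\alpha\Big)\ge A(b)-\lambda_n(\alpha)A(a).$$
Summing over $t$ proves $\lambda_n(\alpha)$-smoothness.

Finally, player $i$ arrives first with probability $1/n$, so
$$\omega_i(a)\ge\frac1n+\Big(1-\frac1n\Big)\prod_{j\ne i}(1-a_j).$$
With (6), this gives $\sum_if_i(z_i,x_{-i})\ge\frac1nF(z)+(1-\frac1n)(F(z)-cF(x))$, as required. □

**Proof of Proposition 8.** We first check that $\Psi$ can be evaluated in polynomial time. With $a=P(x,t)$ and $b=P(z,t)$, customer $t$ contributes
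$$(b_i-a_i)^+\int_0^1\prod_{j<i}\big(1-b_j-u(a_j-b_j)^+\big)\prod_{j>i}(1-ua_j)\,du$$
to $D_i(x)$. This is the integral of an explicit polynomial of degree less than $n$, and so is the contribution of $t$ to $\Phi$.

Next we check that $g_k$ is monotone DR-submodular in $x_k$. The quantity $\Delta_i(I)$ is the expected number of customers that are owned by $i$, covered by $x_k$, and not covered by $x_I$. By (10), customer $t$ contributes
$$\int_0^{a_k}\Pr[\mathcal E\mid U_{k,t}=\tau]\,d\tau$$
to $h_k$. Here $u$ is uniform on $[0,1]$, and $\mathcal E$ is the event that $x_{R'}$ does not cover $t$ and that $t$ has an owner in $R'\cup k$.

Decreasing $U_{k,t}$ either leaves the ownership unchanged or makes $k$ the owner, so the integrand is nonincreasing in $\tau$. The contribution is thus a concave nondecreasing function of $a_k=P_k(x_k,t)$. Hence $h_k$ and $g_k$ are monotone DR-submodular in $x_k$.

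Now start at $x=z$. Each player $k$ considers two candidates, namely $z_k$ and a $\gamma$-approximate maximizer of $g_k(\cdot,x_{-k})$. He moves if one of them increases $\Psi$ by more than $\epsilon$. Since $\Psi(z)\ge0$ and $\Psi\le|T|H_n$, there are at most $|T|H_n/\epsilon$ moves. At termination,
$$f_k(x)\ge g_k(x)\ge\gamma g_k(x_k',x_{-k})-\epsilon\ge\gamma\eta f_k(x_k',x_{-k})-\epsilon$$
for all $x_k'$, and the left side of (5) is at most $n\epsilon$. □

**Proof of Proposition 9.** We may assume $B\ge1$. Each player considers three kinds of moves: a $\gamma$-approximate best response, adding one unit, and shifting one unit between channels. He makes any feasible move of these kinds that gains more than $\epsilon/B$. The potential $\Phi$ shows that there are at most $B|T|H_n/\epsilon$ moves. The final configuration $x$ is a pure $(\gamma,\epsilon)$-equilibrium.

Let $z$ be optimal, fix $i$, and write $f=f_i(\cdot,x_{-i})$, extended to all of $\mathbb Z^S_{\ge0}$. Suppose first that $x_i$ exhausts the budget. Then the units of $(z_i-x_i)^+$ can be matched injectively to the units of $(x_i-z_i)^+$. For a matched pair on channels $s$ and $s'$, DR-submodularity gives
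$$\big[f(x_i+e_s)-f(x_i)\big]-\big[f(x_i)-f(x_i-e_{s'})\big]\le f(x_i+e_s-e_{s'})-f(x_i)\le\epsilon/B.$$
There are at most $B$ pairs. The first brackets sum to at least $f(x_i\vee z_i)-f(x_i)$, and the second brackets sum to at most $f(x_i)$. Thus
$$f(x_i\vee z_i)-f(x_i)\le f_i(x)+\epsilon.\tag{12}$$
If the budget is not exhausted, each first bracket is itself at most $\epsilon/B$, and (12) holds again.

For $a\le b$ in $[0,1]^n$, we have
$$A(b)-A(a)\le\sum_i(b_i-a_i)\prod_{j\ne i}(1-a_j)\le\sum_i(b_i-a_i)\omega_i(a).$$
Apply this with $a=P(x,t)$ and $b=P(x\vee z,t)$, and sum over $t$. By (12), $\mathrm{OPT}-F(x)\le F(x)+n\epsilon$. □

**Proof of Proposition 11.** For (a), take $\xi=(1-\delta)x_i$ and use the union bound.

For (b), find a witness $\xi$ for $v$ by linear programming, and let $m=\lfloor\xi\rfloor$. On the box $m\le\zeta\le m+1$, define
$$q_t(\zeta)=\prod_s(1-p_i(s,t))^{m(s)}\Big(1-p_i(s,t)\big(\zeta(s)-m(s)\big)\Big).$$
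Then $q_t(\xi)\le e^{-v(t)}$, and $q_t=1-P_i(\cdot,t)$ at integer points. The function $q_t$ is linear in each coordinate. It is concave along any line that raises one coordinate and lowers another.

Start at $\xi$. While two coordinates of positive cost are fractional, consider the line in these two coordinates that preserves the total cost. Move to one of its two endpoints in the box, choosing the probabilities so that the expected displacement is zero. This makes another coordinate integral and does not increase any $\mathbb Eq_t$. Finally, round the remaining fractional coordinates independently, preserving their means.

At most one of these remaining coordinates has positive cost. For unit costs, the final cost is at most $\lceil\sum_s\xi(s)\rceil\le B_i$. Otherwise it is at most $B_i'+\delta B_i=B_i$. The capacities are respected because they are integers. □

**Proof of Proposition 12.** We first show that in every round, conditionally on the past,
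$$\mathbb E\,L(\theta,\theta v)\ge0.\tag{13}$$
Abbreviate $P=P_i(X_i,t)$ and $o=o_i(t)$. Then $L(\theta,\theta v)=\sum_t\omega(t)J_t$, where
$$J_t=\Big(\theta+\frac{1-\theta}e\Big)P-\gamma\theta\,v(t)-\gamma(1-\theta)(1-P)\chi(y,o).$$
The definition of $y$ gives
$$\theta+\frac{1-\theta}e=e^{-y},\qquad\gamma\theta=e^{-y}\big(1-e^{-(1-y)}\big),\qquad\gamma(1-\theta)\chi(y,o)=e^{-y}(e^{yo}-1).$$
Therefore
$$e^yJ_t=1-(1-P)e^{yo}-\big(1-e^{-(1-y)}\big)v(t).$$
By Proposition 11, $\mathbb E[1-P]\le e^{-yo-(1-y)v(t)}$. Hence
$$e^y\,\mathbb EJ_t\ge1-e^{-(1-y)v(t)}-\big(1-e^{-(1-y)}\big)v(t)\ge0,$$
because the middle expression is concave in $v(t)$ and vanishes at 0 and 1. The weight $\omega(t)\ge0$ depends only on $X_{-i}$, so it is conditionally independent of $J_t$. This proves (13).

We use the guarantee of online gradient descent (Zinkevich, 2003). On a convex set of diameter at most $d$, with gradients of norm at most $G$ and step size $d/(G\sqrt N)$, the regret on every sequence of $N$ convex losses is at most $dG\sqrt N$.

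Here we may take $d=\sqrt{2|T|}$. The $\theta'$-derivative of $L$ is $\gamma(f_i(X)+C_i)\in[0,|T|]$, and the other $|T|$ derivatives lie in $[-1,0]$. So we may take $G=\sqrt2\,|T|$, and the average regret is at most $r_N$. Together with (13), this shows that every fixed $(\theta',v')\in K_i$ satisfies
$$\mathbb E\,L^\nu(\theta',v')\ge-r_N .$$
The point $\big(1,(1-\delta)P_i(x_i',\cdot)\big)$ gives (7), and the point $(0,0)$ gives (8). □

**Proof of Proposition 13.** Let
$$\varphi(r)=\int_0^1e^{-ur}du=\frac{1-e^{-r}}r,\qquad\psi(y)=\frac y{e^y-1},\qquad\varphi(0)=\psi(0)=1.$$
The function $\varphi$ is log-convex by Hölder's inequality. The function $\psi(y)=\frac y2\coth\frac y2-\frac y2$ is convex, because $(x\coth x)''=2(x\coth x-1)/\sinh^2x\ge0$. Put
$$\ell=\sum_io_i,\qquad r_i=y_io_i,\qquad Z=\sum_ir_i\le1,\qquad b_i=1-e^{-r_i},\qquad M=e^{-Z}-(1-\ell).$$

*Step 1: reduction to $a=b$.* Write $1-a_i=q_ie^{-r_i}$ with $q_i\in[0,1]$, and let $Q=\prod_iq_i$. Since $1-ua_j\ge q_j(1-ub_j)$, we have
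$$\omega_i(a)(1-a_i)\chi(y_i,o_i)\ge Q\,\omega_i(b)e^{-r_i}\chi(y_i,o_i)=Q\,\sigma_io_i\psi(y_i),$$
where $\sigma_i=\varphi(r_i)\omega_i(b)$. Also,
$$QM\ge Qe^{-Z}-(1-\ell)=\ell-A(a).$$
It therefore suffices to prove
$$(e-1)\sum_i\sigma_io_i\psi(y_i)\ge c_0M.\tag{14}$$
The left side is nonnegative, so we may assume $M>0$.

*Step 2: the shares $r_i\sigma_i$ are almost proportional to the $r_i$.* By (2),
$$\sum_ir_i\sigma_i=A(b)=1-e^{-Z}=Z\varphi(Z).\tag{15}$$
Convexity of the exponential gives $1-ub_j\ge e^{-ur_j}$, so $\omega_i(b)\ge\varphi(Z-r_i)$. Let $\kappa=1-Z^2/48$. By log-convexity and $\tanh x\ge x-x^3/3$,
$$\sigma_i\ge\varphi(r_i)\varphi(Z-r_i)\ge\varphi(Z/2)^2=\varphi(Z)\frac{\tanh(Z/4)}{Z/4}\ge\kappa\,\varphi(Z),\tag{16}$$
where the fraction is read as 1 if $Z=0$.

*Step 3: averaging over the players.* Jensen's inequality gives $\sum_io_i\psi(y_i)+(1-\ell)\psi(0)\ge\psi(Z)$. Since $\varphi(Z)\psi(Z)=e^{-Z}$ and $\varphi(Z)\le1$, it follows that
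$$\varphi(Z)\sum_io_i\psi(y_i)\ge M.\tag{17}$$
Split $\sigma_i$ into $\kappa\varphi(Z)$ and the remainder, which is nonnegative by (16). For the first part we use (17). For the remainder we use $(e-1)o_i\psi(y_i)\ge r_i$, which holds because $y_i\le1$, and then (15). This gives
$$\begin{aligned}(e-1)\sum_i\sigma_io_i\psi(y_i)&\ge(e-1)\kappa M+(1-\kappa)(1-e^{-Z})\\&\ge M\big[(e-1)\kappa+(1-\kappa)(e^Z-1)\big]\\&=M\Big[e-1-\frac{Z^2(e-e^Z)}{48}\Big],\end{aligned}$$
where the second line uses $M\le e^{-Z}$. Finally, $e-e^Z\le e(1-Z)$ and $Z^2(1-Z)\le4/27$. So the last bracket is at least $e-1-e/324=c_0$, which proves (14). □

**Proof of Proposition 14.** We write $0$ for a dummy strategy that contributes nothing to $W$. It need not be feasible. Let $R_u$ now contain player $j$ with probability $u^{\mu_j}$. Then
$$f_i(x)=\int_0^1\mu_iu^{\mu_i-1}\,\mathbb E\,W(x_i\mid x_{R_u\setminus i})\,du .$$
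Define $\Phi$ and $m_i$ by the same formulas as before, and let
$$D_i(x)=\int_0^1u^{\mu_i-1}m_i(u)\,du.$$
We have $\mu_k[\Phi(x)-\Phi(0,x_{-k})]=f_k(x)$.

In the proof of Proposition 1, the integrand for $i\ne k$ becomes
$$u^{\mu_i-1}u^{\mu_k}\,\mathbb E\Delta_i(R'\cup i)=u^{\mu_k-1}\,\mathbb E\big[\mathbf 1_{i\in R'}\Delta_i(R')\big].$$
So (10) holds with the extra factor $u^{\mu_k-1}$, and $0\le\mu_kh_k\le f_k$.

In the proof of Proposition 2, we now have
$$um_i'(u)=\sum_{k\ne i}\mu_ku^{\mu_k}\,\mathbb E\big[d_i(R_u\cup k)-d_i(R_u\setminus k)\big].$$
Consequently,
$$\sum_k\mu_k\big[D(x)-D(z_k,x_{-k})\big]\ge\sum_i\int_0^1\big(u^{\mu_i}m_i(u)\big)'du=\sum_im_i(1)\ge F(z)-F(x).$$
Thus Theorem 3 holds, with $g_k$ and the $k$-th term of (5) multiplied by $\mu_k$.

It remains to check smoothness. Player $k$ arrives first with probability at least $\pi$, so
$$f_k(z_k,x_{-k})\ge\pi\,W(\{z_k\})+(1-\pi)\,W(z_k\mid x_{[n]}).$$
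By monotone submodularity, the sum over $k$ is at least $\pi F(z)+(1-\pi)(F(z)-F(x))$. The game is therefore $(1-\pi)$-smooth, and an optimal anchor gives the claim. □
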